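\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lup}{\overline{\lambda}}
\newcommand{\llo}{\underline{\lambda}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Cone Rayleigh Levels: Simpler Proofs of the\\
Worst-Case Gap Formula and the Minimax Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Il'yasov and Valeev on the
worst-case trial gap of a pencil $B-\lambda G$ under entrywise
perturbations and on the corresponding optimal radius.
One component of each trial profile is lowered so that a row ratio
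and a column ratio no longer share a matrix entry.
The ordinary monotonicity estimate then becomes exact, and the theorem
follows from one inequality.
This inequality also covers one-sided perturbations and shows that
$2N$ fixed directions always contain a worst case.
We also prove the underlying cone minimax principle without Sion's
theorem, obtaining the minimax identity and its extremizer from a
single nearest-point argument.
Both theorems are proved in their full generality.
\end{abstract}

% ================================================================
\section{Introduction}
% ================================================================

A pair of positive vectors that gives tight bounds for one
nonsymmetric matrix can often be reused for nearby matrices.
The main theorem of Il'yasov and Valeev \cite[Theorem~3.4]{IV} says
exactly how large an entrywise perturbation such a pair can tolerate.
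Our purpose is to simplify the proof of that theorem, and also the
proof of the minimax principle \cite[Theorem~2.1]{IV} that describes
the quantities being bounded.

Let $B\in\R^{N\times N}$ and $G=\diag(g_1,\ldots,g_N)$ with all
$g_i>0$. Trial profiles $u,v>0$ assign to each real matrix $A$ the
row and column ratios
\begin{equation}
\label{eq:ratios}
a_i(A)=\frac{(Au)_i}{g_iu_i},
\qquad
b_j(A)=\frac{(A^Tv)_j}{g_jv_j},
\end{equation}
and the trial gap
\begin{equation}
\label{eq:gap}
D_A(u,v)=\max_j b_j(A)-\min_i a_i(A)
=\max_{i,j}\{b_j(A)-a_i(A)\}.
\end{equation}
The problem is to maximize $D_{B+E}(u,v)$ subject to $|E|\le rM$,
where $M\ge0$ is a given mask.
Inequalities and absolute values of matrices and vectors are entrywise.

Since $u,v>0$, monotonicity gives
\begin{equation}
\label{eq:crude}
b_j(E)-a_i(E)\le r\,b_j(M)+r\,a_i(M).
\end{equation}
This estimate is usually strict, because the entry $E_{ij}$ occurs in
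both ratios. We cancel the repeated occurrence first and apply
monotonicity afterwards. In this order the estimate is attained.

The proof in \cite{IV} expands $b_j(E)-a_i(E)$ in a four-index array
of coefficients, identifies its maximum with a weighted $\ell^1$ norm,
evaluates that norm by isolating the common entry, and builds a
maximizer from the signs of the coefficients.
That proof is already short. We keep its first step, the reduction
to index pairs, and its last, the solution for $r$.
The computation in between is replaced by one inequality.
Our cancellation is the counterpart of the identity
$|s-t|=s+t-2\min\{s,t\}$ used there, and performing it on the profiles
makes the array, its norm and its signs unnecessary.
The guiding idea comes from interval analysis, where an expression
containing each variable only once is evaluated without
overestimation \cite{Moore}.
Exact entrywise estimates for linear forms go back to
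\cite{OettliPrager,Soyster}.

The cone levels extend the Birkhoff--Varga formula \cite{BV}.
Their minimax principle is derived in \cite{IV2024,IVpencils,IV}
from Sion's theorem \cite{Sion}, with a separate semicontinuity
argument for attainment.
We use the older method of separation, which underlies Ville's theorem
of the alternative \cite{Ville,vNM} and Gale's treatment of the
von Neumann growth model \cite{Gale}.
Related results for ratios appear in \cite{Loomis,CFS,Friedland},
and conic forms of the alternative in \cite{Dimou}.
No novelty is claimed for this method. The saving comes from applying
it once, exactly at the critical level.

The paper has three parts.
\begin{enumerate}
\item
\textbf{The minimax principle from a nearest point.}
Theorem~\ref{thm:minimax} is proved for every self-dual cone and every
admissible $G$, with no appeal to a minimax theorem, quasiconvexity
or semicontinuity.

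\item
\textbf{The worst-case gap from monotonicity.}
Theorem~\ref{thm:main} is the main result of \cite{IV}.
Its proof uses only the definitions \eqref{eq:ratios} and
\eqref{eq:gap} and can be read on its own.

\item
\textbf{Fixed test directions and one-sided classes.}
The equality case of that proof gives $2N$ test directions that depend
only on the mask. It also gives the optimal radius under sign
constraints, for which \cite{IV} provides a sufficient radius.
\end{enumerate}

Section~\ref{sec:levels} treats the cone levels, and
Section~\ref{sec:perturbations} treats perturbations.

% ================================================================
\section{Cone levels and their trial bounds}
\label{sec:levels}
% ================================================================

% ----------------------------------------------------------------
\subsection{Minimax identities and complementarity}
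% ----------------------------------------------------------------

In this subsection $\overline C\subset\R^N$ is any closed convex
self-dual cone with nonempty interior $C^\circ$, and
$C=\overline C\setminus\{0\}$.
The real matrices $B$ and $G$ are subject only to
\begin{equation}
\label{eq:admissible}
\langle Gu,v\rangle>0
\quad\text{on}\quad
(C\times C^\circ)\cup(C^\circ\times C).
\end{equation}
On this set let $R(u,v)=\langle Bu,v\rangle/\langle Gu,v\rangle$.
For $u,v\in C$ put
\[
\ell_B(u)=\inf_{w\in C^\circ}R(u,w),
\qquad
q_B(v)=\sup_{w\in C^\circ}R(w,v).
\]
The upper and lower cone levels of $(B,G)$ are
\[
\lup=\sup_{u\in C}\ell_B(u),
\qquad
\llo=\inf_{v\in C}q_B(v).
\]

Three elementary observations will be used.
Since $C^\circ$ is dense in $\overline C$ and $R$ is continuous,
\begin{equation}
\label{eq:weak}
\ell_B(u)\le R(u,v)\le q_B(v)
\qquad\text{if $u,v\in C$ and one of them is interior.}
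\end{equation}
Clearing denominators and using density and self-duality gives
\begin{equation}
\label{eq:feasible}
\ell_B(u)\ge\lambda\iff(B-\lambda G)u\in\overline C,
\qquad
q_B(v)\le\lambda\iff(\lambda G-B)^Tv\in\overline C.
\end{equation}
Finally, if $\overline C$ contains the closed ball of radius $c>0$
about $e$, then pairing $x\in C$ with $e-cx/\|x\|$ gives
\begin{equation}
\label{eq:interior}
\langle x,e\rangle\ge c\|x\|>0.
\end{equation}

\begin{theorem}[Minimax principle for the cone levels]
\label{thm:minimax}
Assume \eqref{eq:admissible}. The levels are finite, there are
$u_C,v_C\in C$ with $\ell_B(u_C)=\lup$ and $q_B(v_C)=\llo$, and
\begin{equation}
\label{eq:minimax}
\sup_{u\in C^\circ}\inf_{v\in C^\circ}R(u,v)
=\llo\le\lup
=\inf_{v\in C^\circ}\sup_{u\in C^\circ}R(u,v).
\end{equation}
For every such pair $u_C,v_C$, the residuals
$r_C=(B-\lup G)u_C$ and $s_C=(\llo G-B)^Tv_C$ lie in $\overline C$,
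and
\begin{equation}
\label{eq:complementarity}
\langle r_C,v_C\rangle
=\langle s_C,u_C\rangle
=(\lup-\llo)\langle Gu_C,v_C\rangle=0.
\end{equation}
In particular, $\llo=\lup$ when $\langle Gu_C,v_C\rangle>0$, which is
the case if $u_C$ or $v_C$ is interior.
Also, $r_C=0$ if $v_C$ is interior, and $s_C=0$ if $u_C$ is interior.
\end{theorem}

\begin{proof}
Choose $e\in C^\circ$. By \eqref{eq:interior}, the convex set
$S=\{x\in\overline C:\langle x,e\rangle=1\}$ is compact and meets
every ray of $C$. Let $\beta=\inf_{v\in C^\circ}q_B(v)$.
By \eqref{eq:weak}, $\lup\le\beta$, and $\beta$ is finite because
$\min_S R(e,\cdot)\le\beta\le\max_S R(\cdot,e)$.

Put $A=B-\beta G$. The set $\overline C-AS$ is closed and convex,
so it has a point $z$ of least norm. Differentiating the squared norm
along segments issuing from $z$ gives
\[
\langle x-Au,z\rangle\ge\|z\|^2
\qquad(x\in\overline C,\ u\in S).
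\]
Suppose $z\ne0$. Letting $x$ tend to infinity along rays shows that
$z\in\overline C$, and taking $x=0$ shows that
$\langle Au,z\rangle\le-\|z\|^2$ on $S$.
Hence every $v\in C^\circ$ close enough to $z$ has
$\langle Au,v\rangle<0$ on $S$.
Then $q_B(v)\le\max_S R(\cdot,v)<\beta$, contrary to the definition
of $\beta$.
So $z=0$, which means that $Au_C\in\overline C$ for some $u_C\in S$.
By \eqref{eq:feasible}, $\beta\le\ell_B(u_C)\le\lup\le\beta$.
This proves finiteness, attainment and the interior formula for $\lup$.

The pair $(-B^T,G^T)$ also satisfies \eqref{eq:admissible}, and passing
to it replaces $(\ell_B,q_B)$ by $(-q_B,-\ell_B)$.
This gives the same three assertions for $\llo$. Moreover,
$\llo=\inf_C q_B\le\inf_{C^\circ}q_B=\lup$.

For the rest we pair the residuals as in \cite{IV}.
They lie in $\overline C$ by \eqref{eq:feasible}, and
$\langle Gu_C,v_C\rangle\ge0$ by \eqref{eq:admissible} and density.
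The three quantities in \eqref{eq:complementarity} are therefore
nonnegative. Their sum is identically zero, so each vanishes.
The last assertions follow from \eqref{eq:admissible} and
\eqref{eq:interior}.
\end{proof}

When the levels coincide, \eqref{eq:complementarity} is the
complementarity statement of \cite[Theorem~2.1]{IV}, so all of that
theorem is recovered.

% ----------------------------------------------------------------
\subsection{Enclosures in the positive orthant}
% ----------------------------------------------------------------

From now on $\overline C=\R_+^N$, the matrix $G$ is positive diagonal,
and $u,v>0$ are fixed. For any real matrix $A$, \eqref{eq:feasible}
gives $\ell_A(u)=\min_i a_i(A)$ and $q_A(v)=\max_j b_j(A)$.
By \eqref{eq:weak} and the definition of the levels,
\begin{equation}
\label{eq:enclosure}
\text{both levels of $(A,G)$ lie in }[\ell_A(u),q_A(v)],
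\end{equation}
an interval of length $D_A(u,v)$.
Thus a bound on the trial gap controls the errors of the two trial
values and the distance between the levels.
This conclusion does not need Theorem~\ref{thm:minimax}.

% ================================================================
\section{Entrywise perturbations and optimal radii}
\label{sec:perturbations}
% ================================================================

% ----------------------------------------------------------------
\subsection{The worst-case gap}
% ----------------------------------------------------------------

Let $B$ be any real matrix and let $M\ge0$.
With the ratios \eqref{eq:ratios}, define
\[
d_{ij}=b_j(B)-a_i(B),
\qquad
m_{ij}=\min\Bigl\{\frac{u_j}{g_iu_i},\frac{v_i}{g_jv_j}\Bigr\},
\qquad
\kappa_{ij}=a_i(M)+b_j(M)-2m_{ij}M_{ij}.
\]
These $d_{ij}$ and $\kappa_{ij}$ are the coefficients of \cite{IV}.
We write $e_1,\ldots,e_N$ for the coordinate vectors.

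\begin{theorem}[Worst-case gap and largest admissible radius]
\label{thm:main}
Each $\kappa_{ij}$ is nonnegative, and for all $r\ge0$,
\begin{equation}
\label{eq:worst}
\max_{|E|\le rM}D_{B+E}(u,v)=\max_{i,j}\{d_{ij}+r\kappa_{ij}\}.
\end{equation}
If $D_B(u,v)\le\varepsilon$, then $D_{B+E}(u,v)\le\varepsilon$ holds
for all $|E|\le rM$ exactly when
\begin{equation}
\label{eq:radius}
r\le r_*:=\min_{\kappa_{ij}>0}\frac{\varepsilon-d_{ij}}{\kappa_{ij}}
\qquad(\min\varnothing=+\infty).
\end{equation}
So for each $r>r_*$ some $E$ with $|E|\le rM$ violates the tolerance.
\end{theorem}

\begin{proof}
Fix $i,j$ and lower one component of each scaled profile:
\[
x=\frac{u}{g_iu_i}-m_{ij}e_j,
\qquad
y=\frac{v}{g_jv_j}-m_{ij}e_i.
\]
By the choice of $m_{ij}$, we have $x,y\ge0$ and $x_jy_i=0$.
For any matrix $E$, the numbers $(Ex)_i$ and $(E^Ty)_j$ are $a_i(E)$
and $b_j(E)$, each reduced by $m_{ij}E_{ij}$.
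Hence $\kappa_{ij}=(M^Ty)_j+(Mx)_i\ge0$, and for $|E|\le rM$,
\begin{equation}
\label{eq:key}
b_j(E)-a_i(E)=(E^Ty)_j-(Ex)_i\le r(M^Ty)_j+r(Mx)_i=r\kappa_{ij}.
\end{equation}
As $x_jy_i=0$, no entry of $E$ has nonzero weight in both $(E^Ty)_j$
and $(Ex)_i$. So equality holds when $E=rM$ on the entries with nonzero
weight in the first, and $E=-rM$ elsewhere.
Adding $d_{ij}$ and maximizing over $i,j$ gives \eqref{eq:worst},
by \eqref{eq:gap}.

The maximum is at most $\varepsilon$ exactly when
$r\kappa_{ij}\le\varepsilon-d_{ij}$ for all $i,j$.
The right sides are nonnegative when $D_B(u,v)\le\varepsilon$,
so this is \eqref{eq:radius}.
\end{proof}

The argument includes $i=j$, zero entries of $M$, and $r=0$.
Together with \eqref{eq:enclosure}, it shows that for $r\le r_*$ and
$|E|\le rM$ both trial values are within $\varepsilon$ of both levels
of $(B+E,G)$.

% ----------------------------------------------------------------
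\subsection{Test directions and one-sided classes}
% ----------------------------------------------------------------

The equality case of \eqref{eq:key} leaves most entries of $E$ free.
This freedom allows the maximizers to be taken from a short fixed list.

\begin{corollary}[A fixed family of worst-case directions]
\label{cor:test}
Let $P_j$ equal $M$ in column $j$ and $-M$ elsewhere, and let $Q_i$
equal $-M$ in row $i$ and $M$ elsewhere.
Whatever $B$, $G$, $u$, $v$ and $r$ are, the maximum in
\eqref{eq:worst} is attained at one of the $2N$ matrices $rP_j$, $rQ_i$.
\end{corollary}

\begin{proof}
Take a maximizing pair $(i,j)$.
If $x_j=0$, then $(Ex)_i$ does not involve column $j$, and $E=rP_j$
gives equality in \eqref{eq:key}.
Otherwise $y_i=0$, so $(E^Ty)_j$ does not involve row $i$, and
$E=rQ_i$ gives equality.
\end{proof}

The proof also does not need the bounds on $E$ to be symmetric.

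\begin{corollary}[Separate lower and upper masks]
\label{cor:onesided}
Let $M^-,M^+\ge0$. Theorem~\ref{thm:main} holds for the class
$-rM^-\le E\le rM^+$ with
\[
\kappa_{ij}=a_i(M^-)+b_j(M^+)-m_{ij}(M^-_{ij}+M^+_{ij}).
\]
\end{corollary}

\begin{proof}
With the same $x$ and $y$, this coefficient equals
$\bigl((M^+)^Ty\bigr)_j+(M^-x)_i\ge0$, and
$(E^Ty)_j-(Ex)_i\le r\kappa_{ij}$ on the class.
Equality holds when $E=rM^+$ on the entries with nonzero weight in
$(E^Ty)_j$, and $E=-rM^-$ elsewhere.
The remaining steps are unchanged.
\end{proof}

Taking $M^+=0$ gives the optimal radius for perturbations that can only
decrease entries.

\paragraph{A two-dimensional example.}
Let $B=0$, $G=I_2$, $u=(1,1)^T$, $v=(1,2)^T$, and let all entries of
$M$ be $1$. For $(i,j)=(2,1)$ we have $x=(0,1)^T$ and $y=(1,1)^T$, so
\[
b_1(E)-a_2(E)=(E_{11}+2E_{21})-(E_{21}+E_{22})=(E_{11}+E_{21})-E_{22}.
\]
Monotonicity gives $5r$ before the cancellation, as in
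\eqref{eq:crude}, and the exact value $3r$ after it.
The other coefficients are $\kappa_{11}=3$, $\kappa_{12}=5/2$ and
$\kappa_{22}=3/2$, so $r_*=\varepsilon/3$.
If only decreases are allowed, the largest coefficient is
$\kappa_{12}=3/2$, and the radius doubles.

% ================================================================
\section{Conclusion}
% ================================================================

The worst-case gap formula of Il'yasov and Valeev is the elementary
estimate \eqref{eq:crude} applied to the lowered profiles $x$ and $y$.
The sign of the coefficients, the upper bound and its attainment all
follow from $x,y\ge0$ and $x_jy_i=0$.
The accuracy guarantee attached to the optimal radius is independent
of the minimax principle, and that principle itself needs only a
nearest point in a closed convex set.

The monotonicity argument relies on the entries of $E$ varying
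independently. It does not determine the optimal radius for classes
with coupled entries.

\end{document}
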